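# Reorthogonalization-avoiding CholeskyQR2 for tall matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** CholeskyQR2 communicates little, but it orthogonalizes every column twice and spends $4mn^2$ flops on a tall $m\times n$ matrix. We show that a fraction of the second pass suffices. We feed the orthogonality error of each block of columns into the projection of the next, so that one extra projection repairs several blocks. Let the condition number be $u^{-\theta}$, where $u$ is the unit roundoff. We neglect polynomial factors in the dimensions next to $1/u$, and fix $\delta>0$. For $\theta\le 1/k$ with an integer $k\ge2$, a deterministic algorithm computes an explicit $Q$ and $R$, with residual and loss of orthogonality $O(u)$, in $(2+2/k+\delta)mn^2$ flops. For $\theta<1$, $m\gg n$ and randomly ordered columns, an adaptive algorithm takes at most $(2+\theta+\delta)mn^2$ flops in expectation, compared with $3mn^2$ for randomized CholeskyQR. The constant $2+\theta$ is asymptotically optimal among algorithms that are stable in the standard rounding model and act on columns by scalings, sums and inner products. In that model we determine the optimal constant for every distribution of singular values with $\theta$ bounded below $1$.

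## I. Introduction

Least squares solvers and eigensolvers often need a factorization $A=QR$ of a tall matrix in which $Q$ is explicit and orthonormal to working precision. CholeskyQR2 (CQR2) [2], [3] obtains one by running CholeskyQR twice. Hutter and Solomonik [1] parallelized it on a tunable 3D processor grid. Their algorithm, CA-CQR2, beat ScaLAPACK at scale on one machine and lost on another, where arithmetic is more expensive relative to communication. They attribute the loss in part to its flop count: the second pass raises the leading term from $2mn^2$ to $4mn^2$.

We ask how much of that second pass is necessary. It is classical that orthogonalizing twice is enough [9], and that orthogonalizing once is not. To our knowledge, the lowest proven counts for an ill-conditioned matrix are $4mn^2$ deterministically and $3mn^2$ with sketching [6]–[8].

Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $A$, and suppose that the dimensions are $u^{-o(1)}$ and the condition number is $u^{-\theta}$ with $\theta<1$. We show that a tall matrix can be factored stably, after a random column permutation, at an expected leading cost of

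$$
2mn^2+4m\sum_{i<j}\frac{\log(\sigma_i/\sigma_j)}{\log(1/u)}\ \le\ (2+\theta)\,mn^2 .
$$

We also show that no stable algorithm built from column scalings, sums and inner products does better on all matrices with this spectrum. At the edge of CQR2's range, $\theta=1/2$, a quarter of the second pass is thus necessary and sufficient in the worst case. Table I summarizes the costs.

| algorithm | range | flops$/mn^2$ |
|---|---|---|
| CQR2 [2], [3] | $\theta\le1/2$ | $4$ |
| Householder with explicit $Q$; Gram–Schmidt twice | $\theta<1$ | $4$ |
| randomized CholeskyQR [6]–[8], excluding the sketch | $\theta<1$ | $3$ |
| **$k$-CQR** (Theorem 1) | $\theta\le1/k$ | $2+2/k$ |
| **RA-CQR**, given column order (Theorem 2) | $\theta<1$ | $2+2\theta$ |
| **RA-CQR**, random order, expected (Theorem 2) | $\theta<1$ | $2+\theta$ |
| **lower bound**, column algorithms (Theorem 3) | $\theta<1$ | $2+\theta$ |

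*Table I: Worst-case leading costs for $m\gg n$. The new entries hold up to an arbitrarily small additive constant.*

Both new algorithms are block Gram–Schmidt methods in a single working precision, and both can use CQR2 on their panels within its range. The first is short and needs no permutation. With $k=2$ it costs about $3mn^2$ flops and covers the range of CQR2, up to a constant factor in the condition number. The second attains the optimal count, but its other constants are large. Our contributions are the two algorithms, their error and cost analyses, and the lower bound. We report no experiments.

## II. Foundation and Previous Work

### A. Preliminaries

Norms are spectral, and $\operatorname{vol}(X)$ is the product of the singular values of $X$. In a matrix equation, $O(x)$ denotes a matrix of norm $O(x)$. Flop counts refer to conventional matrix multiplication. As in [1], a message costs $\alpha$ and a word costs $\beta$.

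We scale $A$ so that $1\ge\sigma_1\ge\dots\ge\sigma_n=1/\kappa$. Dividing by the Frobenius norm does this with $\kappa\le\sqrt n\operatorname{cond}(A)$.

Fix $\varepsilon=m^{O(1)}u$ large enough for the following standard bounds [4], ignoring underflow.

- A product $XY$ has error at most $\varepsilon\|X\|\|Y\|$. A sum has error at most $\varepsilon(\|X\|+\|Y\|)$.
- The inverse of a matrix within $1/2$ of $I$ has error at most $\varepsilon$.
- A computed SVD is, to relative error $\varepsilon$, an exact SVD of a matrix within relative distance $\varepsilon$ of the input. We charge it $O(n^3)$ flops at order $O(n)$.

Define

$$
\theta=\frac{\log\kappa}{\log(1/\varepsilon)},\qquad
H=\sum_{i<j}\frac{\log(\sigma_i/\sigma_j)}{\log(1/\varepsilon)} .
$$

The numerator of $H$ is $\sum_i(n+1-2i)\log\sigma_i$. Hence $H\le\theta\lfloor n^2/4\rfloor$, with equality when half of the singular values are $1$ and the rest are $1/\kappa$.

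### B. Panel Factorization

For an $m\times b$ panel we use a routine $[Z,S]\gets\mathbf{Orth}(X)$. It takes $O(mb^2)$ flops and returns an upper triangular $S$ with

$$
\|Z^TZ-I\|\le\varepsilon,\qquad \|X-ZS\|\le\varepsilon\|X\|. \tag{1}
$$

Householder QR satisfies (1) for all $X$ [4, Ch. 19]. Classical Gram–Schmidt with reorthogonalization satisfies it if $\varepsilon\operatorname{cond}(X)\le1$ [5]. CQR2 with triangular solves satisfies it if $\varepsilon\operatorname{cond}(X)^2\le1$ [3]. Each can be run incrementally, so that appending columns to $X$ leaves the earlier columns of $Z$ unchanged. We call Orth only on panels of condition number $O(\kappa)$.

**Lemma 1.** *Let $A_0$ consist of the columns of $A$ that precede a panel $B$. Suppose $\|A_0-QR_0\|\le\omega<1/\kappa$ with $R_0$ square. Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(Q)^\perp$. Then $\sigma_{\min}(\Pi B)\ge1/\kappa-\omega$.*

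*Proof.* We have $\sigma_{\min}([QR_0,B])\ge1/\kappa-\omega$. In particular $R_0$ is invertible, so $\Pi Bx=QR_0y+Bx$ for some $y$. ∎

### C. Reorthogonalization

Selective reorthogonalization [10] skips the second projection of a column that suffers little cancellation. It saves nothing when every column suffers a lot. Block and panel methods [12], [13] project twice. Low-synchronization methods such as [14] merge the reductions of the two projections but keep their arithmetic. Sketching [6]–[8] replaces the first Gram matrix by a cheap approximation. Mixed-precision methods [15] use a second floating-point format, which we exclude.

The closest earlier idea is due to Giraud, Gratton and Langou [11]. They repair the output of modified Gram–Schmidt by a low-rank update, which is cheap when $A$ has few small singular values. Our algorithms force the error to have low rank even when most singular values are small. The mechanism is analogous to Schalkwijk–Kailath feedback coding [16], in which each transmission carries the amplified error of the previous one.

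## III. Reorthogonalization-avoiding CholeskyQR2

We begin with an informal example. Let $Q$ be orthonormal, and let $a_1,a_2$ be unit vectors at distance about $s\ll1$ from its range. Compute $y_1=a_1-QQ^Ta_1$ and $t_1=y_1/\|y_1\|$. Rounding leaves an error $f_1=Q^Tt_1$ of size $u/s$. Instead of projecting $t_1$ again, compute

$$
y_2=a_2-QQ^T(a_2+t_1),\qquad t_2=y_2/\|y_2\| .
$$

Then $Q^Ty_2=-f_1+O(u)$. The error $f_2=Q^Tt_2$ is larger, of size $u/s^2$, but it determines the first error:

$$
f_1=-\|y_2\|f_2+O(u).
$$

A third projection computes $Qf_2$, and multiples of this one vector correct both $t_1$ and $t_2$. So three projections do the work of four, provided that $u/s^2$ is small.

### A. $k$-CQR

Split $A$ into $p$ panels of width $b=n/p$, and each panel into $k$ blocks of width $w=b/k$. Let $E_j$ be the $j$th block column of the identity. Let $J$ be the shift with $JE_j=E_{j+1}$ and $JE_k=0$. Algorithm 1 is applied to the panels from left to right, with a feedback gain $M$.

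**Algorithm 1: one panel of $k$-CQR**

```
Require: Q, the columns computed so far; the panel B = [B_1,...,B_k]
1: T_0 ← 0
2: for j = 1,...,k
3:     C_j ← Qᵀ(B_j + M T_{j-1})
4:     Y_j ← B_j − Q C_j
5:     [T_1,...,T_j], S ← Orth([Y_1,...,Y_j])        (incrementally)
6: D ← Qᵀ T_k
7: K ← I + S J / M,   Ψ ← E_kᵀ K⁻¹
8: Q', S' ← Orth(T − (Q D) Ψ)                         (T = [T_1,...,T_k])
Ensure: Q is extended by Q', and R by the block column [C + DΨS ; S'S]
```

**Theorem 1.** *For each $k\ge2$ there are constants $c_k,\delta_k>0$ with the following property. Let $m\ge n$, $kp\mid n$, $M=c_kp$ and $p^{k+1}\kappa^k\varepsilon\le\delta_k$. Then $k$-CQR, with any of the three routines above as Orth, returns $Q$ and an upper triangular $R$ with*

$$
\|Q^TQ-I\|\le M\varepsilon,\qquad\|A-QR\|\le M\varepsilon .
$$

*It takes $(2+2/k)mn^2+O_k(mn^2/p)$ flops.*

*Proof.* Hidden constants depend only on $k$. We choose $c_k$ large and then $\delta_k$ small, so that $M(M\kappa)^k\varepsilon$ is as small as needed. Assume both bounds for the earlier panels.

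Let $f_j=\|Q^T[T_1,\dots,T_j]\|$ and $f_0=0$. We show by induction that $f_j=O((M\kappa)^j\varepsilon)$. Given this for $j-1$, we have $Mf_{j-1}\le1$. Therefore

$$
C_j=Q^TB_j+MQ^TT_{j-1}+O(M\varepsilon)
$$

has norm $O(1)$. It follows that

$$
Y_j=B_j-QC_j+O(\varepsilon),\qquad Q^TY_j=-MQ^TT_{j-1}+O(M\varepsilon). \tag{2}
$$

By the first relation and Lemma 1, $\sigma_{\min}([Y_1,\dots,Y_j])\ge1/(2\kappa)$. So Orth applies, $\|S\|=O(1)$ and $\|S^{-1}\|=O(\kappa)$. The second relation and (1) give $f_j=O(M\kappa(f_{j-1}+\varepsilon))$, which completes the induction.

After the loop, $Y_{j+1}=TSE_{j+1}+O(\varepsilon)$. Dividing the second relation of (2) by $M$ gives

$$
Q^TT\,(E_j+SE_{j+1}/M)=O(\varepsilon)\qquad(1\le j<k).
$$

Line 6 gives $Q^TTE_k=D+O(\varepsilon)$. Together these say that $Q^TTK=DE_k^T+O(\varepsilon)$. Since $\|K-I\|\le1/2$, we obtain

$$
Q^TT=D\Psi+O(\varepsilon).
$$

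Let $X$ be the computed argument of Orth in line 8. We have $\|D\|=O(f_k+\varepsilon)\le1/M$, so $X$ is well conditioned and

$$
Q^TX=(I-Q^TQ)D\Psi+O(\varepsilon)=O(\varepsilon).
$$

Hence $Q^TQ'=O(\varepsilon)$. Also

$$
B=QC+TS+O(\varepsilon)=Q(C+D\Psi S)+Q'S'S+O(\varepsilon).
$$

Each panel thus adds $O(\varepsilon)$ to both error norms, with a constant independent of $M$ and $p$. For large $c_k$ the total is at most $M\varepsilon$.

If $Q$ has $i$ columns, the panel needs $k+1$ projections of $4miw$ flops each, and $O(mb^2)$ other flops. Summing over $i=0,b,\dots,n-b$ gives the count. ∎

For fixed $k$ and $p$, the algorithm makes a bounded number of kernel calls. On a 1D grid of $P$ processors, with CQR2 as Orth, its communication cost is $O(\log P\cdot\alpha+n^2\beta)$, the same order as that of CQR2.

On the $c\times d\times c$ grid of [1], each product costs $O(\log P\cdot\alpha+(mn/(dc)+n^2/c^2)\beta)$. The total has the same order as for CA-CQR2 whenever Orth and the inversion of $K$ do. The error bound then depends on those two kernels meeting Section II. We do not claim this for CA-CQR2 itself, which multiplies by computed inverses where [3] assumes triangular solves.

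### B. RA-CQR

The schedule of $k$-CQR pays for the worst cancellation on every pair of columns. RA-CQR splits $Q$ into groups and removes them one at a time. A group is then charged only for the cancellation that occurs from its own removal onward.

Fix an integer $q\ge2$ with $q^5\mid n$. Groups, panels and blocks have widths

$$
g=n/q,\qquad b=n/q^4,\qquad w=n/q^5 .
$$

Put $M=\varepsilon^{-1/q}$ and $\tau=M\varepsilon$. Write the columns computed so far as $Q=[Q_1,\dots,Q_L]$, where only the last group may be narrower than $g$.

The state for a panel consists of working columns $X$, coefficients $C$, an upper triangular $F$, and one *certificate* $K_l$ per group. The columns of $K_l$ record combinations of the columns of $X$ that are known to be orthogonal to $Q_l$. Let $C_l$ be the rows of $C$ that belong to $Q_l$. Two primitives act on the state.

- **Normalize.** Set $[X,S]\gets\mathbf{Orth}(X)$, $F\gets SF$, and $K_l\gets SK_l$ for all $l$.
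- **Project$(l,V,W)$.** Compute $G=Q_l^T(XV)$. Set $X\gets X-(Q_lG)W^T$, $C_l\gets C_l+GW^TF$ and $K_l\gets[K_l,V]$. If $V$ is empty, do nothing.

**Algorithm 2: one panel of RA-CQR**

```
Require: Q = [Q_1,...,Q_L]; the panel B = [B_1,...,B_q]
 1: X, C, F, K_1,...,K_L ← empty
 2: for j = 1,...,q
 3:     X ← [X, B_j], C ← [C, 0], F ← diag(F, I),
            append w zero rows to every K_l; Normalize
 4:     for l = 1,...,L
 5:         U ← left singular vectors for the w smallest singular values
                of the leading (j−1)w rows of K_l   (no rows if j = 1);
            Project(l, [U ; I/M], M E_j)                      (feedback)
 6:         repeat q+1 times
 7:             for h = 1,...,l
                    V ← left singular vectors of K_h for values below τ;
                    Project(h, V, V)                          (cleaning)
 8:             Normalize
 9: for l = 1,...,L
        V ← left singular vectors for the w smallest singular values of K_l;
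        Project(l, V, V)
10: Normalize
Ensure: Q is extended by X, and R by the block column [C ; F]
```

**Theorem 2.** *For each $q\ge2$ there are constants $c_q,\delta_q>0$ with the following property. Let $q^5\mid n$ and $\varepsilon\kappa\le\delta_q$. Let Orth be Householder QR or Gram–Schmidt with reorthogonalization; CQR2 is also allowed if $\varepsilon\kappa^2\le\delta_q$. Then, for every column order, RA-CQR returns $Q$ and an upper triangular $R$ with*

$$
\|Q^TQ-I\|\le c_q\varepsilon,\qquad \|A-QR\|\le c_q\varepsilon,
$$

*in at most $(2+2\theta)mn^2+O(mn^2/q)+c_qn^3$ flops. If the columns of $A$ are first put in uniformly random order, the expected count is at most*

$$
2mn^2+4mH+O(mn^2/q)+c_qn^3 .
$$

*The constants in $O(mn^2/q)$ are absolute.*

We prove stability first, then bound the amount of cleaning, and finally count flops. In Lemmas 2 and 3, hidden constants depend only on $q$. The algorithm executes a number of primitives that is bounded in terms of $q$, so constants may grow at each step. Taking $\delta_q$ small makes $M$, $\tau/\varepsilon$ and $1/(\varepsilon\kappa)$ exceed any such constant.

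Let $\Pi_l$ be the orthogonal projector onto $\operatorname{range}[Q_1,\dots,Q_l]^\perp$, with $\Pi_0=I$ and $\Pi=\Pi_L$.

**Lemma 2.** *The loss of orthogonality and the residual are $O(\varepsilon)$ after every panel. Moreover:*

1. *$\sigma_{\min}(\Pi X)=\Omega(1/\kappa)$ at all times.*
2. *$\sigma_{\min}(\Pi_{l-1}X)=\Omega(1)$ just before line 5 for group $l$.*
3. *$\sigma_{\min}(\Pi X)=\Omega(1)$ at the end of each iteration $j$.*

*Proof.* Assume the error bounds for the earlier panels. We show by induction over the steps that $X,C,F,K_l$ have norm $O(1)$, and that

$$
[B_1,\dots,B_j]=QC+XF+O(\varepsilon),\qquad Q_l^TXK_l=O(\varepsilon)\ \text{ for all }l. \tag{3}
$$

We also show that, at the end of iteration $j$, every $l$ satisfies

$$
\sigma_{(j-1)w}(\Pi XK_l)=\Omega(1),\qquad \sigma_{jw}(\Pi XK_l)=\Omega(\tau). \tag{4}
$$

Conditions on $\sigma_0$ are void. The first relation of (3) and Lemma 1 give claim 1, so Orth always applies.

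*The primitives.* Appending a block preserves (3). So does Normalize, which changes $XF$ and $XK_l$ by $O(\varepsilon)$.

Consider Project$(l,V,W)$, and suppose that $\|G\|\|W\|=O(1)$. This is clear in lines 7 and 9, and we verify it below for line 5. The step preserves the first relation of (3). It changes $\Pi_hX$ for $h\ge l$, and $Q_h^TX$ for $h\ne l$, by only $O(\varepsilon)$. The new matrix $X^+$ satisfies

$$
Q_l^TX^+=Q_l^TX-GW^T+O(\varepsilon).
$$

In every call $W^TV=I+O(\varepsilon)$, so $Q_l^TX^+V=O(\varepsilon)$.

The old columns of $K_l$ remain valid if $GW^TK_l=O(\varepsilon)$. In line 5 we have $W^TK_l=0$, because upper triangular factors preserve the appended zero rows. In lines 7 and 9, let $Z$ hold the right singular vectors corresponding to $V$. Then $VV^TK_l=K_lZZ^T+O(\varepsilon)$, so

$$
GV^TK_l=Q_l^TXK_lZZ^T+O(\varepsilon)=O(\varepsilon).
$$

Thus (3) is preserved. Appending columns cannot lower singular values, so we also have:

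(∗) No step lowers a singular value of $\Pi XK_l$ by more than $O(\varepsilon)$.

*Feedback.* During iteration $j$, let $T$ be the leading $(j-1)w$ columns of $X$. By claim 3 for $j-1$, we start with $\sigma_{\min}(\Pi T)=\Omega(1)$. This persists, because Project changes $\Pi T$ by $O(\varepsilon)$, and Normalize gives $T=T^+S_{11}+O(\varepsilon)$ with $\|S_{11}\|=O(1)$.

Just before line 5, write $K_l=[K;0]$, so that $XK_l=TK$. By (4) for $j-1$ and (∗),

$$
\sigma_{(j-2)w}(K)=\Omega(1),\qquad\sigma_{\min}(K)=\Omega(\tau).
$$

The second bound and (3) give $\|Q_l^TT\|=O(\varepsilon/\tau)=O(1/M)$. Hence $\|G\|=O(1/M)$, as required.

The first bound gives $\sigma_{\min}([K,U])=\Omega(1)$. After line 5 we have $\Pi XK_l=\Pi T[K,U]+O(1/M)$. This proves the first part of (4) for $j$, and (∗) preserves it.

*Cleaning.* After line 7, $\sigma_{\min}(K_h)\ge\tau/2$ for all $h\le l$. By (3), every unit vector $x$ then satisfies

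$$
\|Xx\|\le\|\Pi_lXx\|+O(1/M).
$$

Let $s=\sigma_{\min}(\Pi_lX)$ before line 7. By claim 1, $s=\Omega(1/\kappa)\gg\varepsilon$. After line 7 we therefore have $\|\Pi_lXx\|/\|Xx\|=\Omega(\min\{1,Ms\})$. After line 8 this becomes

$$
\sigma_{\min}(\Pi_lX)=\Omega(\min\{1,Ms\}).
$$

Since $\kappa\le M^q$, this quantity is $\Omega(1)$ from the end of the $q$th repetition onward. That proves claim 3, and claim 2 for $l>1$. For $l=1$, claim 2 follows from line 3.

In the last repetition for $l=L$, the bounds $\sigma_{\min}(\Pi X)=\Omega(1)$ and $\sigma_{\min}(K_h)\ge\tau/2$ hold together after line 7. With (∗), this gives the second part of (4).

*End of the panel.* By (4), all but $w$ singular values of each $K_l$ are $\Omega(1)$. After line 9 they all are, so (3) gives $Q^TX=O(\varepsilon)$. The matrix $X$ is well conditioned by claim 3, so line 10 preserves this bound. The residual bound is the first relation of (3). ∎

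For a block $B$, let $t(B)$ be the number of columns of $A$ that precede it. Let $v_t(B)$ be the volume of $B$ after the first $t$ columns of $A$ are projected out exactly. Put

$$
\Delta_l(B)=\log\frac{v_{(l-1)g}(B)}{v_{t(B)}(B)} .
$$

Each $v_t(B)$ is a product of $w$ distances in $[1/\kappa,1]$, and these do not increase with $t$. Hence $0\le\Delta_l(B)\le w\log\kappa$.

**Lemma 3.** *Fix a panel and a group $l$. Let $\nu_l$ be the total number of columns of $V$ over all calls Project$(l,V,V)$ in line 7. Then*

$$
\nu_l\log(1/\tau)\le\sum_{j=1}^q\Delta_l(B_j)+b\log M+O(n).
$$

*Proof.* Write $x\approx y$ when $|\log(x/y)|=O(n)$. A perturbation of size $O(\varepsilon)$ preserves a volume up to $\approx$ if the singular values are $\Omega(1/\kappa)$ or $\Omega(\tau)$.

From the appending of block $j$ until the feedback step for group $l$, let $X'=T$ and let $K'$ be the leading $(j-1)w$ rows of $K_l$. At all other times, let $X'=X$ and $K'=K_l$. Define

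$$
\Gamma=\log\operatorname{vol}(\Pi X')+\log\operatorname{vol}([K',\tau I]).
$$

Initially $\Gamma=0$, and always $\Gamma\le O(n)$. The steps affect $\Gamma$ as follows.

- Appending a block leaves it unchanged. Projecting against another group changes it by $O(n)$.
- Normalize lowers it by at most $O(n)$. Indeed, let $S'$ be the relevant leading block of $S$. The first volume is divided by $|\det S'|$, up to $\approx$. The second is multiplied by at least $e^{-O(n)}|\det S'|$, because
$$
S'K'K'^TS'^T+\tau^2I\succeq\Omega(1)\,S'(K'K'^T+\tau^2I)S'^T .
$$
- Cleaning $s$ directions for group $l$ raises $s$ singular values of $[K',\tau I]$ from $O(\tau)$ to $\Omega(1)$. It raises $\Gamma$ by at least $s\log(1/\tau)-O(n)$.
- Feedback for group $l$ changes $\Gamma$ by at least $\log\operatorname{vol}(\Pi X)-w\log M-O(n)$. Indeed, $\operatorname{vol}(\Pi T)\approx1$, and the new matrix $[K',\tau I]$ contains the columns
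$$
\begin{bmatrix}K&\tau I&U\\0&0&I/M\end{bmatrix},
$$
whose volume is $M^{-w}\operatorname{vol}([K,\tau I])$.

It remains to show that, at the feedback step for block $j$,

$$
-\log\operatorname{vol}(\Pi X)\le\Delta_l(B_j)+O(n). \tag{5}
$$

Let $X_0$ be the value of $X$ at the end of iteration $j-1$, and let $Z=[X_0,B_j]$. Since $B_j$ was appended, only normalizations and projections against groups $h<l$ have occurred. So one square matrix $S$ satisfies both

$$
\Pi_{l-1}Z=\Pi_{l-1}XS+O(\varepsilon),\qquad \Pi Z=\Pi XS+O(\varepsilon).
$$

Lemma 2 gives $\sigma_{\min}(\Pi Z)=\Omega(1/\kappa)$ and $\operatorname{vol}(\Pi_{l-1}X)\approx1$. Therefore

$$
\operatorname{vol}(\Pi X)\approx\operatorname{vol}(\Pi Z)/\operatorname{vol}(\Pi_{l-1}Z).
$$

Lemma 2 also gives $\operatorname{vol}(\Pi X_0)\approx1$. So the numerator is, up to $\approx$, the volume of $B_j$ after projecting out $[Q,X_0]$. By Fischer's inequality, the denominator is at most $e^{O(n)}\operatorname{vol}(\Pi_{l-1}B_j)$.

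The range of $[Q,X_0]$ is that of an $O(\varepsilon)$ perturbation of the first $t(B_j)$ columns of $A$. The same holds for $[Q_1,\dots,Q_{l-1}]$ and the first $(l-1)g$ columns. Finally,

$$
v_t(B)=\operatorname{vol}([A_{:,1:t},B])/\operatorname{vol}(A_{:,1:t})
$$

is preserved up to $\approx$ by such perturbations. This proves (5). Summing the changes in $\Gamma$ proves the lemma. ∎

*Proof of Theorem 2.* Lemma 2 gives the error bounds. From here on, hidden constants are absolute.

Put $\Lambda=\log(1/\varepsilon)$, so that $\log M=\Lambda/q$ and $\log(1/\tau)=(1-1/q)\Lambda$. For small $\delta_q$, Lemma 3 gives

$$
\nu_l\le\sum_j\Delta_l(B_j)/\Lambda+O(b/q).
$$

A call to Project with $s$ columns spends at most $4mgs+O(mbs)$ flops on tall matrices. Table II lists the resulting costs, using $b=g/q^3$.

| lines | flops on tall matrices |
|---|---|
| 5 | $4mgb+O(mgb/q)$ |
| 7 | $4mg\sum_j\Delta_l(B_j)/\Lambda+O(mgb/q)$ |
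| 9 | $O(mgb/q)$ |
| 3, 8, 10 | $O(q^2mb^2)=O(mgb/q)$ |

*Table II: Costs of Algorithm 2 for one panel and one group.*

There are at most $(n/b)(q+1)/2$ panel–group pairs. Work on small matrices costs at most $c_qn^3$, and the first panel costs $O(qmb^2)$. The total is at most

$$
2mn^2+\frac{4mg}{\Lambda}\sum_{l,B}\Delta_l(B)+O(mn^2/q)+c_qn^3, \tag{6}
$$

where the sum is over the group–block pairs that occur. The bound $\Delta_l(B)\le w\log\kappa$ gives the count for an arbitrary order.

Now let the order be random. Let $r_{ii}>0$ be the diagonal entries of the exact triangular factor, and put $\mu_i=\mathbb E\log r_{ii}$. Given the first $t$ columns, every later column has the same distribution. Its expected log-distance from their span is therefore $\mu_{t+1}$.

It follows that $\mu_i$ is nonincreasing and, by Hadamard's inequality, that $\mathbb E\log v_t(B)\le w\mu_{t+1}$. Hence

$$
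\mathbb E\,\Delta_l(B)\le\sum_{i\in B}\bigl(\mu_{(l-1)g+1}-\mu_i\bigr).
$$

For $l=1$, each term is at most $\log\kappa$. For $l\ge2$, the number $g\mu_{(l-1)g+1}$ is at most the sum of $\mu_h$ over group $l-1$. Therefore

$$
g\sum_{l,B}\mathbb E\,\Delta_l(B)\le\sum_{h<i}(\mu_h-\mu_i)+ng\log\kappa .
$$

We have the identity

$$
\sum_{h<i}(\mu_h-\mu_i)=2\sum_{t<n}(\mu_1+\dots+\mu_t)-(n-1)(\mu_1+\dots+\mu_n).
$$

Weyl's inequality gives $r_{11}\cdots r_{tt}\le\sigma_1\cdots\sigma_t$, with equality at $t=n$. So the right side is at most $\Lambda H$. Substituting in (6) completes the proof. ∎

For fixed $q$, RA-CQR also makes a bounded number of kernel calls. On a 1D grid, with CQR2 as Orth and the small matrices replicated, it communicates $O(\log P\cdot\alpha+n^2\beta)$. We have not parallelized its SVDs on a 3D grid.

## IV. Evaluation

We evaluate RA-CQR against a lower bound. In this section,

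$$
n\to\infty,\qquad m/n\to\infty,\qquad \log m=o(\log(1/u)),\qquad\theta\le\theta_0<1, \tag{7}
$$

with $\theta_0$ fixed. In particular, $\log(1/\varepsilon)\sim\log(1/u)$.

### A. Column Algorithms

A *column algorithm* stores vectors of length $m$, initially the columns of $A$, and outputs $n$ of them as $Q$. It has three vector operations:

- multiplying a vector by a nonzero scalar, for $m$ flops;
- adding or subtracting two vectors, for $m$ flops;
- taking an inner product, for $2m-1$ flops.

All computation on scalars is free and exact, and may be randomized. It sees $A$ only through the inner products.

Each number produced by a vector operation may carry any relative error up to $u$. Scalars that enter or leave vector operations have magnitude in $[u^\rho,u^{-\rho}]$, for a sufficiently large constant $\rho$. An inner product outside this range returns zero or an overflow flag.

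CQR2, shifted CholeskyQR and the usual Gram–Schmidt methods are column algorithms. So are Algorithms 1 and 2, with either of the last two choices of Orth in Section II-B. Methods that combine or select rows, such as sketching and Strassen's algorithm, are not.

### B. Lower Bound

**Theorem 3.** *Assume (7), and let $u\le\eta\le m^{O(1)}u$. Suppose that a column algorithm returns $Q$ with $\|Q^TQ-I\|\le\eta$, under all admissible errors, for every floating-point matrix whose singular values are within a factor of two of $\sigma_1,\dots,\sigma_n$. Then on some such matrix, under some admissible errors, its expected flop count is at least*

$$
(1-o(1))(2mn^2+4mH).
$$

*Proof.* Let $N=n(n+1)/2$. We show that about $N+H$ operations of each of the three kinds are needed.

*The errors.* Round every scaling factor and every inner product to the grid $\{\pm(1+u)^i:i\in\mathbb Z\}$, and make no other errors. Then the output is exactly $AX$ for some $n\times n$ matrix $X$. Each scalar takes one of $\mathcal N=u^{-1-o(1)}$ values.

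*The inputs.* Let $\Sigma=\operatorname{diag}(\sigma_i)$ and $R=\Sigma U$. Here $U-I$ is upper triangular, with independent entries uniform on $[-1/(3n),1/(3n)]$. The singular values of $R$ lie in $[\frac23\sigma_i,\frac43\sigma_i]$.

We construct a floating-point $A$ with

$$
(1-u)R^TR\preceq A^TA\preceq R^TR .
$$

Rounding the entries of an $n\times n$ matrix of condition number $O(\kappa)$ changes its Gram matrix by a factor within $1\pm\zeta$ in the semidefinite order, where $\zeta=O(\sqrt n\,u\kappa)$. Start with $G=R^TR$. Append to $A$, as new rows, the rounded Cholesky factor of $(1-2\zeta)G$, and subtract the Gram matrix of these rows from $G$. The new $G$ lies between $\zeta$ and $3\zeta$ times the old one.

After $O(1/(1-\theta_0))$ repetitions, $G\preceq uR^TR$. The condition numbers grow by only a constant factor along the way. Pad $A$ with zero rows. If the output $AX$ meets the guarantee, then

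$$
\|(RX)^TRX-I\|\le\eta':=3\eta. \tag{8}
$$

*One $X$ serves few inputs.* Fix $X$, and suppose that (8) holds for both $R=\Sigma U$ and $R'=\Sigma U'$. The matrix

$$
Y=R'R^{-1}=(R'X)(RX)^{-1}
$$

is upper triangular with positive diagonal. It satisfies $\|Y^TY-I\|\le3\eta'$ and $\|Y^{-1}\|\le\sqrt2$, so $\|Y^T-Y^{-1}\|\le5\eta'$. Since $Y^T$ is lower triangular and $Y^{-1}$ is upper triangular, every entry of $Y-I$ is at most $5\eta'$ in magnitude.

Thus $U'=\Sigma^{-1}Y\Sigma U$ lies in a linear image of an $N$-dimensional cube of side $10\eta'$. The determinant of this linear map is at most $(4/3)^N\prod_{i<j}\sigma_j/\sigma_i$. The random matrix $U'$ is uniform on a cube of side $2/(3n)$. So the probability that (8) holds for the fixed $X$ is at most

$$
(20n\eta')^N\prod_{i<j}\frac{\sigma_j}{\sigma_i}=u^{N+H-o(n^2)}. \tag{9}
$$

*Cheap runs produce few $X$.* Fix the random bits of the algorithm. A run with more than $t=10n^2$ vector operations already costs more than the claimed bound, so consider the other runs. The *shape* of a run lists its operation types, operands and outputs, without the scalars. There are $e^{O(n^2\log n)}=u^{-o(n^2)}$ shapes.

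Let $D=\lfloor(1-\delta)(N+H)\rfloor$ for a fixed $\delta>0$.

- The answers to the inner products determine the run. So runs with at most $D$ inner products produce at most $\mathcal N^D$ matrices $X$.
- The shape and the scaling factors determine $X$. So runs with at most $D$ scalings produce at most $u^{-o(n^2)}\mathcal N^D$ matrices.
- Write each vector as a grid element times a base vector, starting from the input columns. A sum
$$
\gamma_1x_1+\gamma_2x_2=\gamma_1\bigl(x_1+(\gamma_2/\gamma_1)x_2\bigr)
$$
creates a new base vector, specified by one ratio. Each grid element is a signed product of at most $t$ scaling factors, so it and each ratio take $O(t\mathcal N)$ values. Including the $n$ output factors, runs with at most $D$ sums produce at most $u^{-o(n^2)}O(t\mathcal N)^{D+n}$ matrices.

Each of the three counts is at most $u^{-D-o(n^2)}$. By (9), the probability that the run is of one of these three kinds is at most $u^{\delta N-o(n^2)}$, which tends to zero. Every other run costs at least $(4m-1)D$ flops. Average over the random bits and let $\delta\to0$. ∎

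### C. Optimality

Under (7), apply Theorem 2 with Gram–Schmidt as Orth, and let $q\to\infty$ slowly. Fewer than $q^5$ leftover columns can be orthogonalized twice, in $O(q^5mn)$ flops. For large $\rho$, underflow adds only absolute errors far below $\varepsilon$. Changing the singular values by factors of two changes $H$ by $o(n^2)$.

Theorems 2 and 3 therefore match. On matrices with given singular values, up to factors of two, the optimal expected cost of a stable column algorithm is

$$
(1+o(1))(2mn^2+4mH).
$$

The worst spectrum has two equal clusters and costs $(2+\theta+o(1))mn^2$. Geometrically spaced singular values cost $(2+2\theta/3+o(1))mn^2$.

The bounds on scalings and sums do not depend on how the algorithm learns about $A$. Even with a free sketch, forming $Q$ by column operations takes $(1+\theta/2-o(1))mn^2$ flops in the worst case.

## V. Conclusion

The second pass of CholeskyQR2 repeats all of the work of the first, although only a part determined by the spectrum is needed. Error feedback removes the rest without extra precision. For column algorithms in the regime (7), the resulting flop count is asymptotically optimal.

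We do not know whether $2+\theta$ can be reached in a prescribed column order, where we prove only $2+2\theta$. We also do not know whether sketches can lower the number of inner products. Finally, our constants are worst-case bounds, and those of RA-CQR grow quickly with $q$. Whether $k$-CQR with $k=2$ or $3$ is faster than CA-CQR2 on a compute-bound machine is a question for experiment.
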